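\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\trn}{^{\scriptscriptstyle {\rm T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\ow}{\overline{w}}
\newcommand{\supp}{\mathop{\rm supp}\nolimits}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Blind adaptive leader-follower synchronization in diffusively coupled networks of nonidentical passifiable nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Leader-follower synchronization is studied for nonidentical passifiable nonlinear systems with matched uncertainty. The nodes are coupled diffusively through scalar outputs, with strength above a passivity threshold. The controllers are blind: each measures the output of its own node and gets no signal from the leader, the neighbors or the links. Exact asymptotic synchronization is shown to be possible nevertheless, also with a chaotic leader. If the nodes differ by unknown functions of the output from a known compact identifiable class, it is achieved globally from the amplitude distribution of the leader's output, without a model of the dynamics. For linearly parametrized mismatches that depend on the whole state, a solvability criterion is found. It assumes a leader with a known smooth model and known ergodic statistics having a simple zero Lyapunov exponent, and a ball of unknown parameters that, like the disturbances, is small relative to the coupling. Then blind synchronization with a linear disturbance gain is possible if and only if no mismatch imitates a time shift of the leader. Networks of Chua circuits serve as an example.
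\end{abstract}

\section{Introduction}

Identical passifiable systems synchronize under sufficiently strong diffusive coupling \cite{WuChua,Pogromsky}. For nonidentical systems strong coupling in general only makes the error small \cite{PanteleyLoria}. Exact synchronization requires the vector fields to agree along the common trajectory, see \cite{ZhangMotter}, so an unknown mismatch has to be removed by control.

The adaptive synchronization schemes known to us are driven by a measured disagreement. In decentralized model reference control each node has its reference trajectory, or those of all nodes \cite{GavelSiljak,NarendraOleng}. In distributed schemes it measures the differences with its neighbors \cite{WangSlotine} or the total signal received from them \cite{SorrentinoOtt}. Fradkov and Junussov \cite{FJ} sought completely decentralized output feedback for nonidentical Lurie systems and obtained it by the speed-gradient method. Their controllers do not communicate with each other, but each uses the output and the input of the leader. In their chaotic example this input is a function of the leader's state and has to be broadcast. In a physical network, however, the coupling may be a current through a resistor. It acts on the node, but the controller cannot measure it or tell it apart from the effect of the node's own mismatch.

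In this paper the broadcast is removed and no other signal replaces it. A controller sees only the scalar output of its node, and we call it \emph{blind}. The leader is isolated and acts only through linear diffusive output couplings on a directed graph. Their strength must exceed a passivity threshold. As in \cite{FJ}, control and mismatch enter through one input. The following results are obtained.

First, let the nodes differ by functions of the output from a known compact class, identifiable on the range of the leader. Then exact synchronization is achieved from all initial conditions by matching time averages of each output to stored constants (Theorem~\ref{th1}). For a linear mismatch one number suffices, the mean square of the leader's output. Its whole amplitude distribution suffices for arbitrary nonlinearities with known bounds on values and slopes (Corollary~\ref{cor1}).

Second, let the mismatch be an unknown combination of known functions of the state, small relative to the coupling. Let the leader have a known smooth model and be generic for a known ergodic measure with a simple zero Lyapunov exponent. If the derivative of the leader's output is not such a combination, then blind controllers synchronize the network, with an asymptotic error at most proportional to a small disturbance (Theorem~\ref{th2}). If it is such a combination, this is impossible even for a centralized controller that measures the states of all followers (Theorem~\ref{th3}).

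The idea of replacing a reference signal by its statistics comes from blind equalization of linear channels \cite{BGR} and from homeostatic regulation of neurons \cite{LeMasson}. Here passivity takes the place of the independence assumption of \cite{BGR}. The second controller uses an adjoint equation familiar from sensitivity analysis of hyperbolic chaos \cite{Ni}, which we need to solve only approximately. The converse rests on the observation of \cite{Corron} that a parameter mismatch can imitate a time lag.

Both kinds of mismatch are illustrated on networks of Chua circuits.

\section{Auxiliary results}

\subsection{Adaptation with decreasing gain}

Time runs over $t\ge1$. Functions take values in Euclidean or separable Hilbert spaces with norm $|\cdot|$. We use an elementary form of the averaging argument for algorithms with gain $1/t$, cf.~\cite{Ljung}.

\begin{definition}{\em
A bounded measurable function $g$ is \emph{negligible} if $t^{-1}\int_1^tg\to0$. A bounded Lipschitz function $a$ is \emph{slow} if $|\dot a(t)|=O(1/t)$. For bounded scalar functions we write $g_1\simeq g_2$ if $g_1-g_2$ is negligible, and $g_1\preceq g_2$ if $g_1\le g_2+g$ for some negligible $g$.}
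\end{definition}

These relations are transitive, may be added and multiplied by positive constants, and need only be checked for large $t$.

\begin{lemma}\label{l_av}
a) Bounded functions tending to zero and derivatives of bounded Lipschitz functions are negligible.

b) If $a$ is slow and $g$ is negligible, then $\langle a,g\rangle\simeq0$.

c) If $W$ is slow and $t\dot W\preceq-cW+b$ with constants $c>0$ and $b$, then $\limsup W\le b/c$.
\end{lemma}

{\em Proof.} Part a) is obvious. For negligible $g$ put $G(t)=\int_1^tg=o(t)$. Then $\int_1^t\langle a,g\rangle=\langle a,G\rangle-\int_1^t\langle\dot a,G\rangle=o(t)$, which is b). In c) we have $\frac{d}{dt}(t^cW)\le t^{c-1}(b+g)$ with negligible $g$. Integration by parts shows that the integral of $t^{c-1}g$ is $o(t^c)$. \qed

Let $\Xi$ be a compact convex subset of a Hilbert space, and let $\Pi$ be the metric projection onto it. The next lemma describes the usual anti-windup form of a projected gradient law.

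\begin{lemma}\label{l_ad}
Let $\nu\in\Xi$, $\gamma>0$, let $s(t)$ be bounded, and let
$$t\dot v=\tau-v-\gamma s,\qquad \tau=\Pi v.$$
Put $U=\langle\tau-\nu,v-\tau\rangle$ and $W=\frac12|\tau-\nu|^2+U$. Then $v,\tau,W$ are slow, $U\ge0$, and
$t\dot W=-\gamma\langle\tau-\nu,s\rangle-U$.
\end{lemma}

{\em Proof.} The derivative of $tv$ equals $\tau-\gamma s$ and is bounded. Hence $v$ is bounded and $\dot v=O(1/t)$. The projection is nonexpansive, and its variational inequality is $U\ge0$. Finally, $W=\frac12|v-\nu|^2-\frac12\mathrm{dist}(v,\Xi)^2$, so the gradient of $W$ in $v$ is $\tau-\nu$. \qed

\subsection{Grounded Laplacian}

Let $\alpha_{ij}\ge0$ for $i=1,\ldots,d$, $j=0,\ldots,d$, with $\alpha_{ii}=0$. Index $0$ stands for the leader. Define the $d\times d$ matrix $L$ by $L_{ii}=\sum_{j=0}^d\alpha_{ij}$ and $L_{ij}=-\alpha_{ij}$ for $i\ne j$. Let $\lambda(L)$ be the least real part of its eigenvalues. It is positive exactly when the leader acts on every node through some directed path. The following property of $M$-matrices is standard.

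\begin{lemma}\label{l_gr}
Let $0<\kappa<\lambda(L)$. Then $Lq\ge\kappa q$ for some positive vector $q$. There are weights $p_i>0$ with $\sum p_i=1$ such that, with $\|e\|^2=\sum p_i|e_i|^2$,
\begin{equation}\label{graph}
\sum_ip_ie_i(Le)_i\ge\kappa\|e\|^2,\qquad \|Le\|\le2\max_iL_{ii}\,\|e\|,\qquad e\in\R^d.
\end{equation}
\end{lemma}

{\em Proof.} The matrix $L-\kappa I$ is a nonsingular $M$-matrix, so its inverse is nonnegative \cite{BP}. This gives positive vectors $q,q'$ with $Lq\ge\kappa q$ and $L\trn q'\ge\kappa q'$. Put $p_i=q_i'/q_i$, scaling $q'$ so that $\sum p_i=1$. Let $\Lambda=\max L_{ii}$. The matrix $N=\Lambda I-L$ is nonnegative, and the Cauchy--Schwarz inequality gives
$$(Ne)_i^2\le(\Lambda-\kappa)q_i\sum_jN_{ij}e_j^2/q_j.$$
Summing with the weights $p_i$ we get $\|Ne\|\le(\Lambda-\kappa)\|e\|$, which implies \eqref{graph}. \qed

The notation $\|\cdot\|$ will be used for any array of vectors indexed by the nodes.

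\subsection{Adjoint variational equation}

Let $f\in C^2(\R^n,\R^n)$ have Jacobian $J$ and flow $\varphi_t$. Let $m$ be an ergodic invariant probability measure with compact support. By the theorem of Oseledets \cite{Oseledets}, for almost every $x$ the space $\R^n$ splits into subspaces corresponding to distinct Lyapunov exponents. For every $\zeta\ne0$ the limits of $t^{-1}\log|D\varphi_t(x)\zeta|$ as $t\to+\infty$ and $t\to-\infty$ are the largest and the smallest exponent among the nonzero components of $\zeta$.

\begin{definition}{\em
The measure $m$ is \emph{nondegenerate} if it is not concentrated at an equilibrium and the subspace of the zero exponent is one-dimensional.}
\end{definition}

Examples are hyperbolic periodic orbits and chaotic measures with exponents of signs $(+,0,-)$. Uniform hyperbolicity is not required. For $\Psi\colon\R^n\to\R^n$ denote
$$\mathcal L\Psi=(D\Psi)f+J\trn\Psi.$$

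\begin{lemma}\label{l_adj}
Let $m$ be nondegenerate, $g\in L^2(m;\R^n)$ and $\int g\trn f\,dm=0$. Then $g$ is a limit in $L^2(m;\R^n)$ of functions $\mathcal L\Psi$ with polynomial $\Psi$.
\end{lemma}

{\em Proof.} It suffices to show that a field $\zeta\in L^2(m;\R^n)$ orthogonal to all such $\mathcal L\Psi$ is a constant multiple of $f$. By approximation, $\zeta$ is orthogonal to $\mathcal L\Psi$ for every $\Psi$ of class $C^1$ near $\supp m$. The field $\Psi_t=(D\varphi_t)\trn\,\Psi\circ\varphi_t$ is of this class, and $\partial_t\Psi_t=\mathcal L\Psi_t$ by the group property. So $\int\zeta\trn\Psi_t\,dm$ does not depend on $t$. By invariance of $m$ this means
$$\int\Psi(\varphi_tx)\trn\left[D\varphi_t(x)\zeta(x)-\zeta(\varphi_tx)\right]dm=0.$$
Since $\Psi$ is arbitrary, $\zeta\circ\varphi_t=D\varphi_t\,\zeta$ almost everywhere, for each $t$.

Apply the Poincar\'e recurrence theorem to $\varphi_{\pm1}$ and the sets $\{1/k\le|\zeta|\le k\}$, $k=1,2,\ldots$. It shows that for almost every $x$ with $\zeta(x)\ne0$ both limits in the theorem of Oseledets vanish. Thus $\zeta(x)$ lies in the subspace of the zero exponent. The same argument applies to $f$, which is nonzero almost everywhere by ergodicity. Hence $\zeta=cf$ with a scalar function $c$. This function is invariant under the flow, so it is constant. \qed

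\section{Main results}

\subsection{Problem statement. Structure of the blind controller}

The leader is a bounded solution of
\begin{equation}\label{leader}
\dot{\ox}=f(\ox),\qquad \oy=C\trn\ox,
\end{equation}
and the followers $i=1,\ldots,d$ obey
\begin{equation}\label{node}
\dot x_i=f(x_i)+B\Big[\psi_i+b_iu_i+\sum_{j=0}^d\alpha_{ij}(y_j-y_i)+w_i\Big],\qquad y_i=C\trn x_i.
\end{equation}
Here $x_i,B,C\in\R^n$, $y_0=\oy$, and $u_i$ is a scalar control. The mismatch $\psi_i$ is an unknown locally Lipschitz function of $x_i$. The gains $b_i>0$ and the couplings $\alpha_{ij}\ge0$ are unknown too. The disturbances $w_i(t)$ are bounded and measurable, and $\ow=\max_i\limsup_{t\to\infty}|w_i(t)|$.

A controller is \emph{blind} if $u_i(t)$ is computed from the past of $y_i$ alone. In the absence of disturbances the goal is
\begin{equation}\label{goal}
\lim_{t\to\infty}\big(x_i(t)-\ox(t)\big)=0,\qquad i=1,\ldots,d.
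\end{equation}
Denote $z_i=x_i-\ox$ and $e_i=y_i-\oy$. The coupling term in \eqref{node} equals $-(Le)_i$. Passifiability is understood as follows.

\medskip
A1) The field $f$ is locally Lipschitz, $C\trn B=1$, and there are $H=H\trn>0$, $\rho>0$, $k_0\ge0$ such that $HB=C$ and, for all $x,z$,
\begin{equation}\label{pass}
z\trn H\big(f(x+z)-f(x)\big)\le-\rho|z|^2+k_0(C\trn z)^2.
\end{equation}

{\it Remark 1.} The equality $C\trn B=1$ is a normalization. For a Lurie system $f(x)=Ax+B\psi_0(C\trn x)$, Assumption A1 holds if $\psi_0$ is locally Lipschitz with slope bounded above and the polynomial $\det(sI-A)\,C\trn(sI-A)^{-1}B$ is Hurwitz. This follows from the passification theorem \cite{Fradkov03}. The inequality $\lambda(L)>k_0$ is the usual passivity condition for synchronization of identical nodes.

\medskip
In both controllers below, $u_i$ is the inner product of a regressor and a tunable parameter $\tau_i$. The ideal value $\nu_i$ of this parameter lies in a known compact convex set $\Xi$. The adaptation law is
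\begin{equation}\label{law}
t\dot v_i=\tau_i-v_i-\gamma s_i,\qquad \tau_i=\Pi v_i,\qquad\gamma>0.
\end{equation}
Inside $\Xi$ it reads $\dot\tau_i=-(\gamma/t)s_i$. The speed-gradient method would take for $s_i$ the regressor multiplied by $e_i$. We have to find a substitute for this product that can be computed from $y_i$.

Denote $Q(z)=\frac12z\trn Hz$ and $a_i=b_i(\tau_i-\nu_i)$. With weights from Lemma~\ref{l_gr} and $W_i,U_i$ from Lemma~\ref{l_ad} put
$$V=\sum p_iQ(z_i),\quad Z=\sum p_i\langle a_i,s_i\rangle,\quad W=\sum p_ib_iW_i,\quad U=\sum p_ib_iU_i.$$
If the signals $s_i$ are bounded, then $a_i$ and $W$ are slow and
\begin{equation}\label{W}
t\dot W=-\gamma Z-U,\qquad W=\sum_i\frac{p_i|a_i|^2}{2b_i}+U,\qquad U\ge0.
\end{equation}

\subsection{Synchronization conditions. Mismatch depending on the output}

Let $\psi_i=\psi_i(y_i)$. The regressor is a continuous map $\phi$ from $\R$ to a separable Hilbert space containing $\Xi$. The space may be finite-dimensional. Two more assumptions are made.

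\medskip
A2) The output $\oy$ stays in a compact interval $\mathcal I$ and has an amplitude distribution $m_0$. That is, $t^{-1}\int_1^tG(\oy)\to\int G\,dm_0$ for every continuous $G\colon\mathcal I\to\R$.

\medskip
A3) The functions $\langle\tau,\phi(\cdot)\rangle$, $\tau\in\Xi$, are Lipschitz on bounded sets uniformly in $\tau$, and different $\tau$ give different functions on $\supp m_0$. There are $\nu_i\in\Xi$ such that
\begin{equation}\label{match}
\psi_i(y)+b_i\langle\nu_i,\phi(y)\rangle=0,\qquad y\in\mathcal I.
\end{equation}
For some $k_1\ge0$ and all $i$ and $\tau\in\Xi$, the function $\psi_i(y)+b_i\langle\tau,\phi(y)\rangle-k_1y$ is nonincreasing on $\R$.

\medskip
By uniform approximation, A2 extends to continuous functions $G$ with values in a Hilbert space. Put
$$h(y)=\int_0^y\phi,\qquad \mu=\int h\,dm_0.$$
Node $i$ stores a constant $\mu_i$, ideally equal to $\mu$, and applies \eqref{law} with
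\begin{equation}\label{c1}
u_i=\langle\tau_i,\phi(y_i)\rangle,\qquad s_i=h(y_i)-\mu_i.
\end{equation}
This controller contains neither $f$ nor any data on the graph.

\begin{theorem}\label{th1}{\em
Let A1--A3 hold, $w_i=0$, and
\begin{equation}\label{thr}
\lambda(L)>k_0+k_1.
\end{equation}
Then for every $\gamma>0$ all solutions of \eqref{node}, \eqref{law}, \eqref{c1} are bounded. If $\mu_i=\mu$ for all $i$, then they satisfy \eqref{goal} and $\tau_i\to\nu_i$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that $\max_i|\mu_i-\mu|\le\delta$ implies $\limsup|z_i|\le\varepsilon$ for all solutions and all $i$.}
\end{theorem}

{\em Proof.} Apply Lemma~\ref{l_gr} with $k_0+k_1<\kappa<\lambda(L)$. Let $\delta=\max_i|\mu_i-\mu|$. Constants $c$, and those in $O(\cdot)$, do not depend on $\mu_i$ or on the initial conditions of the followers and controllers. Put
$$F_i(y,t)=\psi_i(y)+b_i\langle\tau_i(t),\phi(y)\rangle,\qquad g_i(t)=F_i(\oy(t),t).$$
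By \eqref{match}, $g_i=\langle a_i,\phi(\oy)\rangle$. From \eqref{pass} and \eqref{graph},
\begin{equation}\label{V1}
\dot V\le-\rho\|z\|^2+\sum_ip_i\big(e_iF_i(y_i,t)-k_1e_i^2\big).
\end{equation}

{\it Step 1. Boundedness.} The slope bound gives $e_iF_i(y_i,t)\le e_ig_i+k_1e_i^2$. Hence $\dot V\le-\frac\rho2\|z\|^2+c\|a\|^2$. The vectors $a_i$ are bounded because $\tau_i\in\Xi$. So $x_i,s_i,v_i$ are bounded. The right-hand side of the closed loop is Lipschitz on bounded sets, so solutions exist for all $t\ge1$, and
\begin{equation}\label{iss}
\limsup\|z\|^2\le c\,\limsup\|a\|^2.
\end{equation}
In particular, all $x_i$ eventually stay in a fixed ball.

{\it Step 2. The signal $s_i$ replaces the error.} If a function $F$ has slope at most $k_1$, then for $e=y-\oy$
\begin{equation}\label{conc}
eF(y)-\frac{k_1}2e^2\le\int_{\oy}^yF\le eF(\oy)+\frac{k_1}2e^2.
\end{equation}
Apply the left inequality to $F_i(\cdot,t)$. Apply the right one to $\psi_i+b_i\langle\nu_i,\phi\rangle$, which vanishes at $\oy$. These two functions differ by $\langle a_i,\phi\rangle$, so
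$$e_iF_i(y_i,t)-k_1e_i^2\le\langle a_i,h(y_i)-h(\oy)\rangle.$$
The function $h(\oy)-\mu$ is negligible by A2, $a_i$ is slow, and $\dot V\simeq0$. Therefore \eqref{V1} and Lemma~\ref{l_av} give
\begin{equation}\label{key1}
\rho\|z\|^2\preceq Z+c\delta.
\end{equation}

{\it Step 3. A parameter error produces a state error.} Since $C\trn B=1$, for large $t$ we have $\dot e_i=g_i+O(\|z\|)$. By A3 the function $g_i$ is Lipschitz, with $|g_i|+|\dot g_i|\le c$ for large $t$. So the relation $\frac d{dt}(e_ig_i)\simeq0$ yields $g_i^2\preceq c\|z\|$.

Write $g_i^2=\langle a_i\otimes a_i,\phi(\oy)\otimes\phi(\oy)\rangle$. By A2 and Lemma~\ref{l_av}b,
$$g_i^2\simeq M(a_i),\qquad M(a)=\int\langle a,\phi\rangle^2dm_0.$$
The function $M$ is continuous on the compact set $b_i(\Xi-\nu_i)$, and by A3 it vanishes there only at zero. So for every $\eta>0$ there is $K_\eta$ such that $|a|^2\le\eta+K_\eta M(a)$ on these sets. Consequently
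\begin{equation}\label{exc1}
\|a\|^2\preceq\eta+cK_\eta\|z\|\le2\eta+K'_\eta\|z\|^2.
\end{equation}

{\it Step 4. Convergence.} Combining \eqref{W}, \eqref{exc1} and \eqref{key1}, we find $K''_\eta>0$ such that
$$W\preceq c\eta+K''_\eta\big(\gamma\rho\|z\|^2+U\big)\preceq c\eta+K''_\eta\big(c\delta-t\dot W\big).$$
Lemma~\ref{l_av}c gives $\limsup W\le c\eta+cK''_\eta\delta$. Since $\eta$ is arbitrary, the remaining assertions follow from \eqref{W} and \eqref{iss}. \qed

The mismatch need not have a finite parametrization.

\begin{corollary}\label{cor1}{\em
Let A1 and A2 hold, $w_i=0$, and $\supp m_0=\mathcal I=[y_-,y_+]$ with $y_-<y_+$. Let $\psi_i/b_i$ be arbitrary functions of $y_i$ that are bounded by $\Lambda_0$ on $\mathcal I$ and Lipschitz on $\R$ with constant $\Lambda_1$. If
$$\lambda(L)>k_0+2\Lambda_1\max_ib_i,$$
then a blind controller depending only on $m_0,\Lambda_0,\Lambda_1$ achieves \eqref{goal} from all initial conditions.}
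\end{corollary}

{\em Proof.} Let $\hat y$ be the point of $[0,1]$ nearest to $(y-y_-)/(y_+-y_-)$, and take
$$\phi(y)=\big((1+k)^{-3/4}\cos k\pi\hat y\big)_{k\ge0}\in\ell^2.$$
Let $\Xi$ consist of those $\tau\in\ell^2$ for which $\langle\tau,\phi(\cdot)\rangle$ is bounded by $\Lambda_0$ and Lipschitz with constant $\Lambda_1$. This set is closed and convex. Parseval's identity for the function and its derivative bounds $\sum(1+k)^{1/2}\tau_k^2$ on $\Xi$, so $\Xi$ is compact. By the same identity, the cosine series of $-\psi_i/b_i$ on $\mathcal I$ defines an element $\nu_i\in\Xi$ satisfying \eqref{match}. Cosine coefficients are unique, so A3 holds with $k_1=2\Lambda_1\max b_i$. \qed

{\it Remark 2.} Step 2 expresses a rigidity of the network itself. Let $u_i=w_i=0$, let $\psi_i$ have slopes at most $k_1$, and let \eqref{thr} hold. Then \eqref{V1} and \eqref{conc} give $\rho\|z\|^2\preceq\sum p_i\int_{\oy}^{y_i}\psi_i$. So if every output has the amplitude distribution of the leader, the time average of $\|z\|^2$ is zero.

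{\it Remark 3.} Unmatched nonlinear links $\varphi_{ij}(x_i-x_j)$, as in \cite{FJ}, may be added in Theorem~\ref{th1} if they vanish at zero and have small enough Lipschitz constants. They only decrease $\rho$ in \eqref{V1} and add $O(\|z\|)$ to $\dot e_i$. A common time origin is not needed either: replacing $t$ by $t+t_i$, $t_i\ge0$, in \eqref{law} changes $t\dot W$ by $o(1)$.

\subsection{Synchronization conditions. Mismatch depending on the state}

A regressor that depends on the whole state has no primitive in $y$, and Step 2 fails. Indeed, such a mismatch can make a follower lag behind the leader, and a lag does not change time averages. We now show that the lag is the only obstruction, under the following assumptions.

\medskip
A4) The field $f$ is known and of class $C^2$. The leader stays in a known compact set $X$ and is generic for a known nondegenerate measure $m$. That is, $t^{-1}\int_1^tG(\ox)\to\int G\,dm$ for every continuous $G$.

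\medskip
A5) $\psi_i=-b_i\nu_i\trn\sigma(x_i)$ with $\nu_i\in\Xi\subset\R^l$. The map $\sigma\colon\R^n\to\R^l$ is known and globally Lipschitz, and its components are linearly independent on $\supp m$.

\medskip
The initial state of the leader is unknown. By Birkhoff's theorem, $m$-almost every initial state gives a generic trajectory. Put $f_1=C\trn f$, so that $\dot{\oy}=f_1(\ox)$. The decisive condition is
\begin{equation}\label{N}
f_1\notin\mathrm{span}\{\sigma_1,\ldots,\sigma_l\}\quad\mbox{as functions on }\supp m.
\end{equation}

\begin{definition}{\em
A network is of \emph{type} $(\kappa,R)$, where $R\ge1$, if
$$\lambda(L)>\kappa\ge k_0+1/R,\qquad L_{ii}\le R\kappa,\qquad b_i\le R,$$
and $Lq\ge\kappa q$ for some vector $q$ with $1\le q_i\le R$.}
\end{definition}

By Lemma~\ref{l_gr} every network with $\lambda(L)>k_0$ has a type. Multiplying all couplings by a factor greater than one multiplies $\kappa$ by that factor and preserves $R$.

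Each controller contains a copy of the model driven by the output of its own node, in the manner of \cite{PecoraCarroll}:
\begin{equation}\label{c2}
\begin{aligned}
\dot\xi_i&=f(\hat x_i)+\omega B\Delta_i,&\quad \Delta_i&=y_i-C\trn\xi_i,&\quad \hat x_i&=\xi_i+B\Delta_i,\\
u_i&=\tau_i\trn\sigma(\hat x_i),& s_i&=\omega\Delta_i\,\chi(\hat x_i).&&
\end{aligned}
\end{equation}
Compared with the speed-gradient law, the leader's output is replaced by that of the copy. The regressor in $s_i$ is replaced by a function $\chi\colon\R^n\to\R^l$, which has to be designed.

\begin{theorem}\label{th2}{\em
Let A1, A4, A5 and \eqref{N} hold, and let $R\ge1$. There are a polynomial map $\chi$ and numbers $\omega\ge1$, $\delta>0$, depending only on $R$ and the node data $f,B,C,H,\rho,k_0,\sigma,X,m$, with the following property. Let the network be of type $(\kappa,R)$ and of any size, let $\gamma>0$, and let
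\begin{equation}\label{small}
\mathrm{diam}\,\Xi\le\delta\sqrt\kappa,\qquad \ow\le\delta\sqrt\kappa.
\end{equation}
Then all solutions of \eqref{node}, \eqref{law}, \eqref{c2} are bounded and
\begin{equation}\label{gain}
\limsup_{t\to\infty}|x_i-\ox|\le K\ow,\qquad i=1,\ldots,d.
\end{equation}
The constant $K$ may depend on $L,b_i,\gamma$, but not on $\nu_i$, the leader's trajectory, the disturbances or the initial conditions. If $\ow=0$, then \eqref{goal} holds and $\tau_i\to\nu_i$.}
\end{theorem}

Thus small mismatches are removed at every coupling with $\lambda(L)>k_0$, and any bounded set of mismatches is removed once the couplings are scaled up sufficiently.

\medskip
{\em Proof.} Apply Lemma~\ref{l_gr} with the given $\kappa$. Constants $c$, and those in $O(\cdot)$, depend only on $R$ and the node data. The number $\delta$ is decreased finitely many times. We often use $\kappa\ge1/R$, $|a_i|\le R\delta\sqrt\kappa$, and
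\begin{equation}\label{margin}
k_0\le(1-2\theta)\kappa,\qquad\mbox{where } 2\theta=1/(1+Rk_0).
\end{equation}

{\it Step 1. Boundedness.} We have $x_i-\hat x_i=(I-BC\trn)(x_i-\xi_i)$. This vector is orthogonal to $C=HB$, and its derivative is $(I-BC\trn)(f(x_i)-f(\hat x_i))$. By \eqref{pass},
$$\tfrac d{dt}Q(x_i-\hat x_i)\le-\rho|x_i-\hat x_i|^2,$$
so it decays exponentially. Write the node equation as
$$\dot x_i=f(x_i)+Br_i,\qquad r_i=a_i\trn\sigma(x_i)-(Le)_i+\tilde w_i,$$
where $\tilde w_i=w_i+b_i\tau_i\trn(\sigma(\hat x_i)-\sigma(x_i))=w_i+o(1)$. Next,
$$|e_ia_i\trn(\sigma(x_i)-\sigma(\ox))|\le\tfrac\rho2|z_i|^2+c\delta^2\kappa e_i^2.$$
For small $\delta$, inequalities \eqref{pass} and \eqref{margin} therefore give
\begin{equation}\label{Qi}
\tfrac d{dt}Q(z_i)\le-\tfrac\rho2|z_i|^2+(1-\theta)\kappa e_i^2-e_i(Le)_i+|e_i|\big(c|a_i|+|\tilde w_i|\big).
\end{equation}
Summing with the weights $p_i$ and using \eqref{graph}, we get
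\begin{equation}\label{V2}
\dot V\le-\frac\rho2\|z\|^2-\frac{\theta\kappa}2\|e\|^2+\frac c\kappa\big(\|a\|^2+\|\tilde w\|^2\big).
\end{equation}
So $x_i,\hat x_i,r_i$ are bounded. Since
\begin{equation}\label{Delta}
\dot\Delta_i=r_i-\omega\Delta_i+C\trn\big(f(x_i)-f(\hat x_i)\big),
\end{equation}
the signals $\Delta_i,\xi_i,s_i,v_i$ are bounded too, and solutions exist for all $t\ge1$.

{\it Step 2. Upper bounds for the error.} Choose $t_1$ such that $c|a_i|+|\tilde w_i|=O(\delta\sqrt\kappa)$ for $t\ge t_1$. Let $\rho_1=\rho/\lambda_{\max}(H)$, and define $E_i\ge0$ by
$$E_i(t)^2=\int_{t_1}^t\exp\big(-\rho_1(t-t')\big)\,e_i(t')^2\,dt'.$$
Integrating \eqref{Qi} with the same exponential weight and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{Ei}
0\le Q(z_i)\le E_i\big[(1-\theta)\kappa E_i-(LE)_i+c\delta\sqrt\kappa\,\big]+o(1).
\end{equation}
At an index maximizing $E_i/q_i$ we have $(LE)_i\ge(E_i/q_i)(Lq)_i\ge\kappa E_i$. There \eqref{Ei} gives $E_i\le c\delta/\sqrt\kappa+o(1)$. Since $1\le q_j\le R$, such a bound holds for all indices. Substitute it in \eqref{Ei} and use $-(LE)_i\le R\kappa\max_jE_j$. It follows that
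\begin{equation}\label{sup}
|z_i(t)|\le c\delta\le1\qquad\mbox{for all $i$ and large $t$}.
\end{equation}

The vector $\eta_i=z_i-Be_i$ is orthogonal to $HB$. As in Step 1,
$$\tfrac d{dt}Q(\eta_i)=\eta_i\trn H\big(f(x_i)-f(\ox)\big)\le-\rho|\eta_i|^2+c|\eta_i||e_i|,$$
where we inserted $f(\ox+\eta_i)$ and used \eqref{sup}. Hence $|z_i|^2\preceq ce_i^2$. Together with \eqref{V2} this gives
\begin{equation}\label{ms}
\kappa\|z\|^2\preceq cS,\qquad\mbox{where } S=\big(\|a\|^2+\ow^2\big)/\kappa.
\end{equation}

{\it Step 3. Passivity after removal of the lags.} By \eqref{N}, $f_1\ne0$ in $L^2(m)$. Write
$$\sigma=\sigma_\perp+\beta f_1,\qquad\beta\in\R^l,\qquad\int\sigma_\perp f_1\,dm=0.$$
By A5 and \eqref{N}, the matrix $M=\int\sigma_\perp\sigma_\perp\trn dm$ is positive definite. Put
$$g_i=a_i\trn\sigma_\perp(\ox),\qquad Y=\sum_ip_ie_ig_i.$$
We claim that for small $\delta$
\begin{equation}\label{key2}
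S\preceq c_0\big(Y+\ow^2/\kappa\big),
\end{equation}
where $c_0$ depends only on $R$ and the node data.

Define slow functions $\vartheta_i$ by $(L\vartheta)_i=\beta\trn a_i$. They play the role of the time shifts caused by the mismatch. Put $\tilde z_i=z_i-\vartheta_if(\ox)$ and $\tilde e_i=C\trn\tilde z_i$. Since $\frac d{dt}f(\ox)=J(\ox)f(\ox)$, we have
\begin{equation}\label{red}
\dot{\tilde z}_i=J(\ox)\tilde z_i+B\big[g_i-(L\tilde e)_i+\tilde w_i\big]+n_i,
\end{equation}
where
$$n_i=f(x_i)-f(\ox)-J(\ox)z_i+Ba_i\trn\big(\sigma(x_i)-\sigma(\ox)\big)-\dot\vartheta_if(\ox).$$
By \eqref{sup}, $|n_i|\le c\delta\sqrt\kappa\,|z_i|+o(1)$. So $\|n\|^2\preceq c\delta^2S$ by \eqref{ms}. Also
$$(e_i-\tilde e_i)g_i=\vartheta_ia_i\trn(f_1\sigma_\perp)(\ox)\simeq0$$
by A4 and Lemma~\ref{l_av}b. Inequality \eqref{pass} implies $z\trn HJz\le-\rho|z|^2+k_0(C\trn z)^2$. Differentiate $\sum p_iQ(\tilde z_i)$ along \eqref{red}, and use \eqref{graph}, \eqref{margin} and Young's inequality. The derivative is negligible, so
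\begin{equation}\label{low}
\tfrac\rho2\|\tilde z\|^2+\theta\kappa\|\tilde e\|^2\preceq Y+c\,\ow^2/\kappa+c\delta^2S.
\end{equation}

On the other hand, $g_i^2\simeq a_i\trn Ma_i$ and $|g_i|+|\dot g_i|\le c|a_i|+o(1)$. Substituting \eqref{red} in the relation $\frac d{dt}\sum p_i\tilde e_ig_i\simeq0$ gives
$$\|a\|^2\preceq c\|a\|\big(\|\tilde z\|+\|L\tilde e\|+\|\tilde w\|+\|n\|\big).$$
Here $\|L\tilde e\|\le2R\kappa\|\tilde e\|$ by \eqref{graph}. Young's inequality and division by $\kappa$ yield
$$S\preceq c\big(\|\tilde z\|^2+\kappa\|\tilde e\|^2+\ow^2/\kappa+\delta^2S\big).$$
With \eqref{low} this proves \eqref{key2}, since the terms $c\delta^2S$ are absorbed on the left for small $\delta$.

{\it Step 4. Blind measurement of $Y$.} Fix $\varepsilon>0$. Each column of $-C\sigma_\perp\trn$ is orthogonal to $f$ in $L^2(m;\R^n)$. By Lemma~\ref{l_adj}, applied columnwise, there is a polynomial $n\times l$ matrix $\Psi$ such that
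\begin{equation}\label{ls}
\int|N|^2dm\le\varepsilon^2,\qquad N=\mathcal L\Psi+C\sigma_\perp\trn.
\end{equation}
Define $\chi=\Psi\trn B$. Constants $c_\Psi$, and those in $O_\Psi(\cdot)$, may also depend on $\Psi$, but not on $\omega$ or $\delta$. By \eqref{sup},
$$\tfrac d{dt}\big(\Psi(\ox)\trn z_i\big)=N(\ox)\trn z_i-\sigma_\perp(\ox)e_i+\chi(\ox)r_i+O_\Psi(\delta|z_i|).$$
Multiply this by $p_ia_i\trn$ and sum over $i$. The left-hand side becomes negligible. By \eqref{ms}, A4 and Lemma~\ref{l_av}b,
\begin{gather*}
\|a\|\|z\|\le\|a\|^2/\kappa+\kappa\|z\|^2\preceq cS,\\
|N(\ox)|\,\|a\|\|z\|\le\frac{|N(\ox)|^2\|a\|^2}{\varepsilon\kappa}+\varepsilon\kappa\|z\|^2\preceq c\varepsilon S.
\end{gather*}
Therefore
\begin{equation}\label{Yr}
Y\preceq\sum_ip_ia_i\trn\chi(\ox)r_i+(c\varepsilon+c_\Psi\delta)S.
\end{equation}

It remains to replace $\chi(\ox)r_i$ by $s_i$. Put $\hat e_i=e_i-\Delta_i=C\trn\xi_i-\oy$. By \eqref{c2},
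\begin{equation}\label{ehat}
\dot{\hat e}_i=\omega\Delta_i+O(|z_i|)+o(1).
\end{equation}
Multiply this by $\hat e_i$ and use $\Delta_i=e_i-\hat e_i$ and $\omega\ge1$. We get $\hat e_i^2\preceq c|z_i|^2$, and hence $\Delta_i^2\preceq c|z_i|^2$. As above, $\|a\|\|\hat e\|\preceq cS$ and $\|a\|\|\Delta\|\preceq cS$.

Let $\chi_0,\chi_1,\chi_2$ denote $\chi(\ox(t))$ and its first two time derivatives. They are bounded by $c_\Psi$. Using \eqref{Delta}, then \eqref{ehat}, and integrating by parts twice, we find
\begin{equation*}
\begin{aligned}
a_i\trn\chi_0(r_i-\omega\Delta_i)&\simeq a_i\trn\chi_0\dot\Delta_i\simeq-a_i\trn\chi_1\Delta_i\\
&\simeq\omega^{-1}\big[a_i\trn\chi_2\hat e_i+O_\Psi(|a_i||z_i|)\big].
\end{aligned}
\end{equation*}
Finally, $|s_i-\omega\Delta_i\chi_0|\le c_\Psi\omega\delta|\Delta_i|+o(1)$ by \eqref{sup} and Step 1. Thus \eqref{Yr} becomes
\begin{equation}\label{YZ}
Y\preceq Z+\big[c\varepsilon+c_\Psi(\omega^{-1}+\omega\delta)\big]S.
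\end{equation}

{\it Step 5. Convergence.} Choose $\varepsilon$, then $\Psi$, then $\omega$, and then $\delta$, so that the bracket in \eqref{YZ} is at most $1/(2c_0)$. By \eqref{key2}, $S\preceq2c_0(Z+\ow^2/\kappa)$. Now \eqref{W} gives
$$t\dot W\preceq-\frac{\gamma}{2c_0\kappa}\|a\|^2-U+\frac\gamma\kappa\ow^2\le-c_1W+\frac\gamma\kappa\ow^2,$$
where $c_1=\min\{1,\gamma\min_ib_i/(c_0\kappa)\}$. By Lemma~\ref{l_av}c, $\limsup W\le\gamma\ow^2/(c_1\kappa)$. Since $\|a\|^2\le2RW$, the assertions follow from \eqref{V2}. \qed

{\it Remark 4.} The design of $\chi$ is an off-line linear least squares problem: the integral in \eqref{ls} is minimized over polynomials of increasing degree.

\subsection{Necessity of the condition on the regressor}

\begin{theorem}\label{th3}{\em
Let A4 and A5 hold, $\ox(t)\in\supp m$, and let \eqref{N} fail. Consider any causal controller that computes $u_1,\ldots,u_d$ from the past of $x_1,\ldots,x_d$. Suppose that a closed-loop solution with $w_i=0$ and with all $\nu_i$ in the interior of $\Xi$ satisfies \eqref{goal}.

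Then there is $c>0$ such that, for all small $T>0$, the same functions $x_i,u_i$ form a closed-loop solution for the leader $\ox(t+T)$, some parameters $\nu_i'\in\Xi$ and some bounded disturbances, with
$$\ow\le cT^2,\qquad\limsup_{t\to\infty}|x_i(t)-\ox(t+T)|\ge T/c,\qquad i=1,\ldots,d.$$
Consequently, if $\Xi$ has interior points, no such controller ensures \eqref{gain} for all small disturbances with $K$ independent of the parameters and of the leader's trajectory.}
\end{theorem}

{\em Proof.} Let $f_1=\beta\trn\sigma$ on $\supp m$. Put
$$\nu_i'=\nu_i+\frac{T\alpha_{i0}}{b_i}\beta,\qquad w_i(t)=\alpha_{i0}\big[T\beta\trn\sigma(x_i(t))-\oy(t+T)+\oy(t)\big].$$
For small $T$ we have $\nu_i'\in\Xi$, and the shifted leader satisfies A4. The changes of the leader, the parameters and the disturbances cancel in \eqref{node}. The controller receives the same data and produces the same inputs.

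By \eqref{goal}, $\beta\trn\sigma(x_i)-\dot{\oy}\to0$, so Taylor's formula gives $\ow=O(T^2)$. Also by \eqref{goal},
$$\limsup|x_i(t)-\ox(t+T)|\ge T\limsup|f(\ox(t))|-O(T^2).$$
The last upper limit is positive because $m$ is not concentrated at an equilibrium. \qed

Under the other assumptions of Theorem~\ref{th2}, and for $\Xi$ with interior points, condition \eqref{N} is thus necessary and sufficient for \eqref{gain}. Full state measurement, communication among the followers and knowledge of the couplings do not change this condition.

\section{Example. Blind synchronization of Chua circuits}

\subsection{Nodes with different nonlinearities}

Take $B=C=(1,0,0)\trn$ and
$$f(x)=\big(15.6\,x_{(2)}+\psi_0(x_{(1)}),\;\; x_{(1)}-x_{(2)}+x_{(3)},\;\; -30\,x_{(2)}\big)\trn,$$
$$\psi_0(y)=\tfrac{15.6}7\Big[\tfrac32\big(|y+1|-|y-1|\big)-2y\Big].$$
This is the leader of \cite{FJ} with its input substituted. The slope of $\psi_0$ is at most $15.6/7$. For
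$$Q(z)=\tfrac12\big(z_{(1)}^2+15.6\,z_{(2)}^2+0.52\,z_{(3)}^2\big)-\varepsilon z_{(2)}z_{(3)}$$
we have $HB=C$, and the left-hand side of \eqref{pass} does not exceed
$$\tfrac87\cdot15.6\,z_{(1)}^2-15.6\,(z_{(1)}-z_{(2)})^2-\varepsilon\big[z_{(3)}^2+z_{(3)}(z_{(1)}-z_{(2)})-30z_{(2)}^2\big].$$
After subtraction of $17.9\,z_{(1)}^2$ this form is negative definite for small $\varepsilon>0$. So A1 holds with $k_0=17.9$.

Consider five followers with the mismatches of \cite{FJ}:
$$b_i=i,\qquad\psi_i=-b_i\nu_iy_i,\qquad(\nu_1,\ldots,\nu_5)=(3,1,4,1,5).$$
With $\phi(y)=y$ and $\Xi=[1,5]$ we may take $k_1=\max_ib_i(5-\nu_i)=16$. Let the leader be any bounded trajectory whose output has an amplitude distribution with mean square $P>0$. Controller \eqref{law}, \eqref{c1} becomes
$$u_i=\tau_iy_i,\qquad\tau_i=\min\{5,\max\{1,v_i\}\},\qquad t\dot v_i=\tau_i-v_i-\tfrac\gamma2(y_i^2-P).$$
By Theorem~\ref{th1} it achieves exact synchronization on every graph with $\lambda(L)\ge34$. One such graph is the directed chain with $\alpha_{i,i-1}=34$, where the leader acts on the first node only. The number $P$ is all that the controllers know about the leader. Under the assumptions of Corollary~\ref{cor1}, the diodes of the circuits may also have arbitrary different characteristics.

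\subsection{Nodes with different linear elements}

Now let $\psi_0$ be a globally Lipschitz function of class $C^2$ with the same upper bound on the slope. Assume that the leader satisfies A4, and that $y$ and $\psi_0(y)$ are linearly independent on the output range of $\supp m$.

Let $\sigma=(x_{(1)},x_{(2)})\trn$, so that both linear coefficients in the first equation are uncertain. The function $f_1$ is orthogonal in $L^2(m)$ to every continuous function of $x_{(1)}$, because their product is a time derivative. It is not zero on $\supp m$: otherwise $x_{(1)}$ would be constant along trajectories there, and the stable linear subsystem for $x_{(2)},x_{(3)}$ would make them equilibria. Since $15.6\,x_{(2)}=f_1-\psi_0(x_{(1)})$, a relation $c_1x_{(1)}+c_2x_{(2)}+c_3f_1=0$ on $\supp m$ splits into
$$c_2+15.6\,c_3=0,\qquad15.6\,c_1x_{(1)}=c_2\psi_0(x_{(1)}).$$
So all its coefficients vanish. Hence A5 and \eqref{N} hold, and Theorem~\ref{th2} applies, although $x_{(2)}$ is not measured.

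Suppose instead that the circuits differ in the factor $15.6$ multiplying the whole first equation, which is a ratio of capacitances. Then $\sigma=f_1$. By Theorem~\ref{th3}, any controller that synchronizes this network without a signal from the leader admits errors of order $T$ under disturbances of order $T^2$.

\section{Conclusions}

Unlike earlier adaptive schemes, the controllers proposed here synchronize nonidentical nodes exactly without measuring any synchronization error. The setting is that of passifiable nodes with matched uncertainty, an isolated leader, and diffusive output coupling above a passivity threshold. For mismatches from a known compact identifiable class of functions of the output, the leader's signal can be replaced by its amplitude distribution. For state-dependent mismatches that are small relative to the coupling, and a leader with a known smooth model and nondegenerate measure, a mismatch imitating a time shift is the only obstruction to synchronization with a linear disturbance gain.

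The adaptation gain decreases as $1/t$, no convergence rate is claimed, and the constant $\delta$ in Theorem~\ref{th2} is not explicit. Blind synchronization of networks without a leader is not treated here.

\end{document}
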